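# Robust Path-Based Clustering in Almost Quadratic Time via Decremental Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One object placed between two clusters can erase the minimax distance between them. Liu and Zhang, who solved $k$-medoids exactly under this distance, asked for a robust version that is general and efficient. We obtain one by replacing the connected components of the threshold graphs with their maximal $q$-vertex-connected subgraphs on at least $2q$ vertices. The result is an ultrametric that equals the minimax distance for $q=1$ and cannot be short-circuited by fewer than $q$ objects. For $n$ objects and every $q\le n/2$, a randomized algorithm computes it, with globally optimal medoids for all $k$, in time $n^{2+o(1)}$.

This follows from our main theorem. For all $q$ and $s$, the maximal $q$-vertex-connected subgraphs with at least $q+s$ vertices can be maintained under online edge deletions, with high probability, in total time $(n^2+nq^2/s)\,n^{o(1)}$. For $q\le n/2$, this bound is optimal up to the factor $n^{o(1)}$ unless the online matrix–vector conjecture is false.

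## 1 Introduction

Path-based clustering regards two objects as similar when a chain of small steps joins them [2]. Let $U$ be a set of $n$ objects with symmetric dissimilarities $e_{x,y}\ge0$. The threshold graph $G_r$ joins $x$ and $y$ when $e_{x,y}\le r$. The minimax distance is
$$d_{x,y}=\min\{r:\ x\text{ and }y\text{ are connected in }G_r\}.$$
It follows clusters of any shape, and it is an ultrametric. The global optimal path-based clustering (GOPC) algorithm of Liu and Zhang [1] uses the second fact to solve $k$-medoids exactly.

The weakness of this distance is that a thin bridge merges two clusters. GOPC fails on the *Aggregation* dataset for this reason, and [1] closes by asking for a general and efficient robust replacement.

A natural remedy is to require a cluster to stay connected after any $q-1$ of its objects are deleted. The idea is about fifty years old [9], [10], but it is expensive. The minimum spanning tree describes the components of all $\Theta(n^2)$ threshold graphs in time $O(n^2)$. For general $q$, the best published bound we know for the corresponding task is cubic.

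We remove this gap. Call a maximal $q$-vertex-connected set with at least $q+s$ vertices a *block*. Our algorithms are randomized and succeed with high probability.

1. **Main result (Theorem 1).** The blocks of an undirected graph can be maintained under online edge deletions in total time $(n^2+nq^2/s)\,n^{o(1)}$. This is $n^{2+o(1)}$ for every $q$ when $s\ge q$. It is also $n^{2+o(1)}$ with no size restriction ($s=1$) when $q\le\sqrt n$.
2. **Robust global optimal clustering (Theorems 2 and 3).** For $s=q\le n/2$, the blocks define an ultrametric. It and its optimal medoids for all $k$ are computed in time $n^{2+o(1)}$. It isolates any $q$-connected cluster of at least $2q$ objects that has fewer than $q$ outside objects near it, apart from those objects.
3. **Optimality (Theorem 4).** For $q\le n/2$, any polynomial improvement of the bound in item 1 would refute the online matrix–vector (OMv) conjecture.

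Section 2 reviews earlier work. Section 3 develops the method, and Section 4 proves the lower bound. Section 5 gives an application to networks, and Section 6 concludes.

## 2 Related work

Most robust variants of the minimax distance use local density. Chang and Yeung [3] reweight the edges, the mutual reachability distance [4], [6] inflates distances in sparse regions, and Little, Maggioni and Murphy [5] discard sparse points. These methods target background noise, whereas a bridging object can have high density. Mazumder, Roy and Rathore [7] study the effect of a few edited entries on the minimax distance. Balcan, Liang and Gupta [8] tolerate bad objects when most nearest neighbors of a typical object lie in its own cluster.

Clustering by higher connectivity goes back to Hubert [9] and Matula [10], and it is used in network analysis [11], [12]. Makino's algorithm [13] finds the maximal $q$-connected subgraphs of one graph with $O(n)$ vertex-cut computations. With the algorithms of [14], [15], this takes time $n^{3+o(1)}$ on dense graphs, and a binary search for each cut extends it to all thresholds. Faster static and dynamic algorithms exist for small connectivities [16], [17]. Adena et al. [18] treat the vertex connectivity of the whole graph under insertions.

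We borrow several ideas:

- Li et al. [14] find a cut whose small side has about $\ell$ vertices by sampling $\tilde O(n/\ell)$ sources and building a small flow network for each.
- Blikstad et al. [20] group vertices with similar neighborhoods.
- Our networks use Hamming sketches with fresh subsampling [21], [22], difference encoding along a tree [23], persistent trees [24], Valiant's routing [25], and superimposed codes [26].

Two difficulties are specific to deletions. The small networks are not known in advance, yet the flow algorithm we use [19] accepts no insertions. Lemmas 3 and 4 resolve this. Also, cutting at sampled vertices uses up the sample and makes the remaining graph depend on it. Lemma 6 shows that one sample nevertheless suffices.

## 3 Proposed method

Table 1 collects the notation. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any prescribed constant $c$. The symbol $\tilde O$ hides powers of $\log n$.

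**Table 1. Mathematical notation**

| Notation | Description |
|---|---|
| $k$ | Number of clusters |
| $q$, $q+s$ | Connectivity and minimum size of a block |
| $W_0$, $W$ | Initial and current vertex set of a round |
| $m$, $\phi$ | Size of $W_0$, and $\phi=m-q+1$ |
| $N(L)$ | Vertices of $W\setminus L$ adjacent to $L$ |
| $N[L]$ | $L\cup N(L)$ |
| $Z_\ell(x)$ | Group of $x$ at scale $\ell$ |

### 3.1 Problem formulation

Graphs are simple and undirected. A vertex set is *$q$-connected* if it has more than $q$ vertices and its induced subgraph stays connected after any fewer than $q$ vertices are deleted.

**Property 1.**

(a) Two $q$-connected sets with at least $q$ common vertices have a $q$-connected union.

(b) If $L\subseteq W$ and $|N(L)|<q$, every $q$-connected subset of $W$ lies in $N[L]$ or in $W\setminus L$.

*Proof.* In (a), a common vertex survives every deletion of fewer than $q$ vertices. In (b), the subset is still connected after $N(L)$ is deleted. ∎

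**Definition 1.** For integers $q,s\ge1$, a *block* is a maximal $q$-connected set that has at least $q+s$ vertices.

By Property 1(a), each block of $G_r$ lies in a unique block of $G_{r'}$ for every $r'\ge r$.

**Definition 2.** Let $s=q\le n/2$. For each object $x$, let $r_x$ be the least threshold at which $x$ lies in a block, and choose one such block. For $r\ge r_x$, let $B_x(r)$ be the block of $G_r$ containing the chosen one. The *robust minimax distance* is given by $d^{(q)}_{x,x}=0$ and
$$d^{(q)}_{x,y}=\min\{r\ge\max(r_x,r_y):\ B_x(r)=B_y(r)\}\qquad(x\ne y).$$

Once $B_x(r)=B_y(r)$, the equality persists as $r$ grows. Hence $d^{(q)}$ satisfies the ultrametric inequality. For $q=1$ it equals $d$. The properties proved below hold for every choice in Definition 2, and our algorithm makes one such choice.

The clustering problem is to minimize
$$E(M)=\sum_{x\in U}\min_{y\in M}d^{(q)}_{x,y}\qquad\text{over }M\subseteq U,\ |M|=k.\tag{1}$$

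Deleting the edges in decreasing order of dissimilarity produces all the threshold graphs. Our main task is therefore to maintain blocks under deletions. We use the following results.

**Flow theorem** ([15]; [19, Theorem 1.6]). Consider a directed network with $\mu$ arcs and polynomially bounded integer capacities. A minimum source–sink cut can be found w.h.p. in time $\mu^{1+o(1)}$. Under online arc deletions, a deterministic algorithm reports after each deletion whether a flow of a fixed value $q$ still exists, in total time $\mu^{1+o(1)}$.

### 3.2 Properties of weak sets

We keep a family of vertex sets called *pieces*, initially $\{U\}$. To *split off* a set $L$ with $|N(L)|<q$ from a piece $W$ means to make $N[L]$ a new piece and to replace $W$ by $W\setminus L$. Pieces with fewer than $q+s$ vertices are discarded.

The life of a piece is divided into *rounds*. A round starts with $W=W_0$. Put
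$$m=|W_0|,\qquad \phi=m-q+1\ge2,\qquad \varepsilon=1/256.$$
The round ends as soon as $\varepsilon\phi$ vertices have been removed from $W$. Until Theorem 1 we study one round, on a fixed sequence of edge deletions.

The *state* is the current graph $G[W]$, and all degrees and neighborhoods refer to it. A state is *reduced* if its minimum degree is at least $q$.

**Definition 3.** A nonempty set $L\subseteq W$ is *weak* if $|N(L)|<q$ and $|N[L]|\le m-\phi/2$. Let $D$ consist of the removed vertices $W_0\setminus W$ and all members of weak sets. A state is *calm* if $|D|<\phi/8$.

A vertex of degree below $q$ forms a weak set, since $q\le m-\phi/2$.

**Lemma 1.**

(a) If $L\ne\emptyset$, $|N(L)|<q$ and $R=W\setminus N[L]\neq\emptyset$, then $L$ or $R$ is weak.

(b) If $L$ is weak, then in every later state $L\cap W$ is weak or empty. Thus $D$ only grows.

(c) Every member of a weak set lies in a weak set of size at most $\lceil\phi/2\rceil$.

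(d) If $L$ is weak, $L\cap L'\ne\emptyset$ and $|N(L\cup L')|\ge|N(L')|$, then $L\cap L'$ is weak.

*Proof.* (a) We have $N(R)\subseteq N(L)$, so $|N[L]|+|N[R]|\le m+q-1=2m-\phi$.

(b) Neither the open nor the closed neighborhood gains a vertex.

(c) A subset $L'$ of a weak set with $|L'|=\lceil\phi/2\rceil$ has $|N(L')|\le m-\phi=q-1$, so it is weak.

(d) The function $|N(X)|=|N[X]|-|X|$ is submodular. Hence $|N(L\cap L')|\le|N(L)|$. Also $N[L\cap L']\subseteq N[L]$. ∎

### 3.3 Groups and probes

The *scales* are $\ell=1,2,4,\dots,\lambda$, where $\lambda$ is the largest power of two not exceeding $\phi$.

A vertex $v$ is *registered* at scale $\ell$ in the first reduced state in which its degree is below $q+2\ell$. Let $P_\ell(v)$ be the set $N[v]$ at that moment. In every later reduced state with $v\in W$,
$$N[v]\subseteq P_\ell(v),\qquad |P_\ell(v)\setminus N[v]|<2\ell.\tag{2}$$

For each scale we grow a forest on the registered vertices. Removed vertices stay in the forest. The *group* $Z_\ell(x)$ is the set of vertices of $W$ in the tree of $x$.

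**Lemma 2.** The forests can be maintained in total time $\tilde O(m^2)$ so that the following statements hold w.h.p., even if the states depend on the forests.

(a) Every forest edge $uv$ of scale $\ell$ has $|P_\ell(u)\triangle P_\ell(v)|<64\ell$, and this difference is stored.

(b) In a reduced state, every weak set of size below $2\ell$ lies in one group of scale $\ell$.

*Proof.* Draw $\Theta(\ell\log n)$ sets $X_i\subseteq W_0$, each containing each vertex independently with probability $1/(32\ell)$. Their total size is $\tilde O(m)$ w.h.p.

A set of size at most $8\ell$ meets a given $X_i$ with probability at most $1/4$. A set of size $64\ell$ meets it with probability at least $1-e^{-2}$. Apply Chernoff's bound and a union bound over the at most $(m+1)^{64\ell}$ sets of these sizes. Then w.h.p. *every* set of size at most $8\ell$ meets at most a third of the $X_i$, and *every* set of size at least $64\ell$ meets at least two thirds.

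When $v$ is registered, insert each sorted list $P_\ell(v)\cap X_i$ into a trie. This takes time $\tilde O(m)$ and gives equal lists equal identifiers. For each previously registered $u$, compare the identifiers of $u$ and $v$ at $\Theta(\log n)$ freshly sampled indices. If most agree and the two vertices lie in different trees, link them and compute their difference in time $O(m)$. W.h.p. this gives (a) and puts any two vertices with difference at most $8\ell$ in one tree.

For (b), let $L$ be weak with $|L|<2\ell$. Then $|N[L]|<q+2\ell$, so all its members are registered. For $u,v\in L$, the sets $N[u]$ and $N[v]$ are subsets of $N[L]$ with more than $q$ vertices. They therefore share more than $q-2\ell$ vertices. Since $|P_\ell(u)|,|P_\ell(v)|\le q+2\ell$, the difference is below $8\ell$. ∎

For $x\in W$, list the vertices of $W_0\setminus N[x]$ in the order in which they came to lie outside $N[x]$, with ties broken by index. In a reduced state this list has fewer than $\phi$ entries.

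**Definition 4.** A *probe* is a triple $(x,j,\ell)$ with $x\in W_0$ and $1\le j\le\phi$. In a reduced state it is *valid* if $x\in W$ is registered at scale $\ell$, and the $j$th entry $z$ of its list exists and lies in $W$. We call $z$ the *target*. A set $L$ is then *feasible* if
$$x\in L\subseteq Z_\ell(x),\qquad z\notin N[L].$$
The probe is *positive* if it is valid and some feasible $L$ has $|N(L)|<q$.

To *solve* a probe is to decide whether it is positive and, if so, to return a feasible $L$ minimizing $|N(L)|$, together with $N[L]$. To *monitor* a probe is to keep track of whether it is positive in each reduced state.

Monitoring requires arc insertions of a restricted kind. The next lemma simulates them by deletions. Call an arc of capacity $q$ *heavy*.

**Lemma 3.** Consider a network with at most $\mu$ nodes and arcs and integer capacities at most $q$, where $q\le\mu\le n^{O(1)}$. Some nodes are designated *open*. The only arc leaving an open node is a heavy arc to the sink. Allow two online operations:

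- delete an arc whose tail is not open;
- *wire* an open node, that is, replace its arc by heavy arcs to at most two arbitrary nodes, after which it is no longer open.

W.h.p. one can maintain whether some cut has value below $q$ in total time $\mu\,n^{o(1)}$.

*Proof.* Call the inserted arcs wires. We first arrange that each node is the head of at most two wires. Keep a proxy for each node $b$, initially $b$ itself. When a wire to $b$ is requested, take a spare open node and wire it permanently to the current proxy. Make it the new proxy, and direct the requested wire to it. This uses at most $2\mu$ spare nodes and does not change the answer.

Name the nodes by binary words of length $h$, where $2^h=O(\mu)$. In advance, add a router with a position $(i,u)$ for each $0\le i\le2h$ and $u\in\{0,1\}^h$. Each position has $\Theta(\log n)$ copies. Add heavy arcs

- from each open node $a$ to all copies of $(0,a)$;
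- from all copies of $(i,u)$ to all copies of $(i+1,u')$, whenever $u'$ arises from $u$ by dropping the first bit and appending a bit;
- from all copies of $(2h,b)$ to the node $b$.

There are $\tilde O(\mu)$ arcs in all.

To create a wire from $a$ to $b$, draw a fresh uniform word $\rho\in\{0,1\}^h$. The successive length-$h$ subwords of $a\rho b$ give a route through the positions. Reserve an unused copy of each position on the route, and delete all arcs leaving these copies except those on the route. Once the wires of $a$ are routed, delete all other arcs leaving $a$. To delete a wire, delete the first arc of its route.

For $i\le h$, at most $2\cdot2^i$ wires have a tail compatible with the position $(i,u)$. Each of them uses it with conditional probability $2^{-i}$. The same holds for $i\ge h$, with heads in place of tails and $2h-i$ in place of $i$. The conditional probabilities thus sum to at most $2$. By the martingale form of Chernoff's bound, w.h.p. no position runs out of copies.

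Let $A$ be the source side of a cut of value below $q$ in the intended network. It contains no open node, and no wire leaves it. Adding to $A$ the routes of the existing wires with tail in $A$ gives a cut of the same value in the enlarged network. Conversely, a cut of value below $q$ in the enlarged network cuts no route. It therefore restricts to a cut of no larger value in the intended network.

The enlarged network undergoes only deletions, so the flow theorem applies. ∎

**Lemma 4.** W.h.p. a probe of scale $\ell$ can be solved in time $m\ell\,n^{o(1)}$. It can be monitored through the whole round in the same total time, provided the states and groups do not depend on the monitor's own random bits.

*Proof.* Start when the probe first becomes valid, and stop if $x$ or $z$ is removed. Create nodes $v^-$ and $v^+$ for all $v\in W_0$, with every $v^+$ open. Keep an arc $v^-\to v^+$ of capacity $1$ as long as $v\in W$. The source is $x^+$, and $z^-$ has a heavy arc to the sink. A pool of further open nodes is available. In each reduced state we ensure the following.

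(∗) For $v\in Z_\ell(x)$, the node $v^+$ leads, by heavy arcs through wired auxiliary nodes, to exactly the nodes $w^-$ with $w\in N[v]$. For all other $v\in W$, the node $v^+$ is open.

*Property (∗) suffices.* If $L$ is feasible, the nodes reachable by heavy arcs from $\{v^+:v\in L\}$ form the source side of a cut of value $|N(L)|$. Conversely, let $A$ be the source side of a cut of value below $q$. Put $L=\{v\in W:v^+\in A\}$. No heavy arc leaves $A$, so $L$ is feasible, and the unit arc of every vertex of $N(L)$ leaves $A$. Thus the two minima agree whenever either is below $q$. A search along heavy arcs yields $N[L]$.

*Maintaining (∗).* Draw $\Theta(\log n)$ independent partitions of $W_0$, each assigning the vertices independently and uniformly to $4\ell$ cells. Fix a balanced binary tree over each cell. Represent a subset of the cell by the part of this tree leading to its elements $w^-$. Inserting or deleting one element requires only $O(\log n)$ new nodes, because the rest of the old tree can be shared.

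For each $v$ in the forest tree of $x$, we represent $P_\ell(v)\cap C$ for every cell $C$. For $v=x$ this takes $\tilde O(m+\ell)$ time and nodes. Any other $v$ is derived from a forest neighbor already treated. By Lemma 2(a), this takes $\tilde O(\ell)$ time and nodes. All these nodes are taken from the pool and wired to their children.

When $v$ enters $Z_\ell(x)$, wire $v^+$ through a private binary tree to the $\tilde O(\ell)$ roots of its representations. Whenever a cell contains a vertex of $P_\ell(v)\setminus N[v]$, delete the private arc to its root.

Now $v^+$ leads only to members of $N[v]$. Fix $w\in N[v]$. By (2), in each partition the cell of $w$ avoids $P_\ell(v)\setminus N[v]$ with probability at least $1/2$. A union bound over $v$, $w$ and the states proves (∗) w.h.p.

The network has size $\tilde O(m\ell)$. By (2), only $O(m\ell)$ changes of neighborhoods and groups need to be passed to it. Apply Lemma 3 for monitoring and the static flow theorem for solving. ∎

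Call $x$ *$\ell$-exposed* if it is registered at scale $\ell$ and some weak set $L$ satisfies $x\in L\subseteq Z_\ell(x)$. Among these sets, one with minimum $|N(L)|$ is *best for $x$*.

**Lemma 5.** Consider a reduced state before the end of the round.

(a) If the state is calm and $x$ is not $\ell$-exposed, fewer than $\phi/8$ probes $(x,j,\ell)$ are positive.

(b) If the state is calm and $x$ is $\ell$-exposed, at least $3\phi/8$ probes $(x,j,\ell)$ are positive and return a best set.

(c) If the state is calm, $L'$ is best for $x$, and $L$ is weak with $x\in L\subseteq Z_\ell(x)$, then $L\cap L'$ is weak.

(d) The number of positive probes of scale $\lambda$ exceeds $\phi^2/17$ if the state is not calm. It is below $\phi^2/64$ if $|D|<2\varepsilon\phi$.

*Proof.* By Lemma 1(a), a positive probe whose target is outside $D$ returns a weak set. This gives (a).

For (b), let $L'$ be best. At least $\phi/2-|D|$ vertices of $W_0$ lie outside $N[L']\cup D$. Each is the target of a probe $(x,j,\ell)$ for which $L'$ is feasible. Such a probe returns a weak set with at most $|N(L')|$ neighbors.

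For (c), suppose $|N(L\cup L')|<|N(L')|$. Since $L\cup L'\subseteq D$,
$$|N[L\cup L']|<\phi/8+q-1\le m-\phi/2.$$
So $L\cup L'$ is weak, which contradicts the choice of $L'$. Lemma 1(d) now applies.

For (d), suppose first that the state is not calm. More than $(1/8-\varepsilon)\phi$ vertices $x$ lie in weak sets. By Lemmas 1(c) and 2(b), each lies in a weak set $L\subseteq Z_\lambda(x)$. Each of the more than $(1/2-\varepsilon)\phi$ vertices of $W\setminus N[L]$ gives a positive probe. The product of these two counts exceeds $\phi^2/17$.

On the other hand, every positive probe has $x\in D$ or $z\in D$, by Lemma 1(a). Every vertex of $W$ has fewer than $\phi$ non-neighbors. So at most $2|D|\phi$ probes of scale $\lambda$ are positive. ∎

### 3.4 The decremental algorithm

Algorithm 1 monitors only $\tilde O(m/\ell)$ probes of scale $\ell$.

**Algorithm 1 (one round).**

*Initialization.* For every scale $\ell$, set a clock $T_\ell=0$. Draw independent exponential variables $\xi_{x,\ell}$ of mean $1$, for $x\in W_0$. Call $x$ an *$\ell$-seed* if $\xi_{x,\ell}\le c_0\log^2n/\ell$, where $c_0$ is a large constant.

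For each $\ell$-seed $x$, monitor $\Theta(\log n)$ probes $(x,j,\ell)$ with independent uniform $j$. These are its *voters*. Also monitor $\Theta((m/\phi)\log n)$ probes $(x,j,\lambda)$ with independent uniform $x$ and $j$. These are the *sentinels*.

1. Split off vertices of degree below $q$ until the state is reduced. Update the groups and the monitors.
2. If at least a fraction $\phi/(32m)$ of the sentinels are positive, drop all monitors and run the sweep of Lemma 7 until the round ends.
3. When, for the first time, at least a quarter of the voters of an $\ell$-seed $x$ are positive, set an alarm for $x$ at clock time $T_\ell+\xi_{x,\ell}$. Cancel the alarms of removed vertices.
4. If an alarm is pending, take the smallest scale $\ell$ that has one. Advance $T_\ell$ to its earliest alarm, say that of $x$. *Serve* $x$: solve $\Theta(\log n)$ probes $(x,j,\ell)$ with fresh uniform $j$, and split off the returned weak set with the fewest neighbors. Go to step 1.
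5. Otherwise wait until an edge inside $W$ is deleted, and go to step 1.

For the analysis, define an *ideal process* that has no seeds, monitors or step 2. In its step 3, every vertex $x$ gets an alarm at $T_\ell+\xi_{x,\ell}$ as soon as it is $\ell$-exposed. The process halts at the first reduced state that is not calm. By Lemma 5(b), w.h.p. every service splits off a best set. We also halt it if a service or Lemma 2 fails.

**Lemma 6.** In the ideal process, every set split off by a service at scale $\ell$ has at least $\ell$ vertices. W.h.p. every vertex served at scale $\ell$ is an $\ell$-seed.

*Proof.* By Lemma 2(b), a weak set with fewer than $\ell$ vertices gives a pending alarm at a smaller scale. So whenever $T_\ell$ advances, all weak sets have at least $\ell$ vertices. This proves the first claim.

Regard $T_\ell$ as running continuously during step 4. About the variable of a pending alarm, the past reveals only that it exceeds the clock time elapsed since the alarm was set. Given the past, the pending alarms of scale $\ell$ therefore ring independently at rate $1$ while $T_\ell$ runs.

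Fix $x$ and $\ell$. When $x$ first becomes $\ell$-exposed, choose a weak set $L$ with $x\in L\subseteq Z_\ell(x)$. As long as $x\in W$, the set $L\cap W$ is weak and lies in one group. All its members thus have pending alarms of scale $\ell$. Divide this period into stages according to the value
$$i=\lfloor|L\cap W|/\ell\rfloor,$$
which never increases.

The clock $T_\ell$ does not run in stage $0$. In stage $i\ge1$, the members of $L\cap W$ ring at total rate at least $i\ell$. Suppose one of them is served at scale $\ell$, and $L'$ is split off. By Lemma 5(c), $L\cap L'$ is weak, so it has at least $\ell$ vertices. Hence the stage ends.

The clock time spent in stage $i$ is therefore stochastically dominated by an exponential variable of rate $i\ell$. W.h.p. it is $O(\log n/(i\ell))$, for all $x$, $\ell$ and $i$. If $x$ is served at scale $\ell$, then $\xi_{x,\ell}$ is the sum of these times. Thus
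$$\xi_{x,\ell}\le\sum_{i=1}^{m}O\!\left(\frac{\log n}{i\ell}\right)\le\frac{c_0\log^2n}{\ell}.\qquad∎$$

When the sentinels intervene, many vertices lie in weak sets, and fresh sampling can finish the round.

**Lemma 7 (sweep).** From a state with $|D|\ge2\varepsilon\phi$, the round can be ended w.h.p. in time $m^2n^{o(1)}$ by splitting off weak sets.

*Proof.* Repeat the following trial.

- Reduce the state and update the groups.
- Choose scale $\ell$ with probability $1/(2\ell)$. With the remaining probability, do nothing.
- Solve a uniformly random probe of that scale.
- If it returns $L$, split off $L$ if it is weak, and $R=W\setminus N[L]$ otherwise.

By Lemma 1(a), the set split off is weak.

Let $\sigma(v)$ be the least size of a weak set containing $v$, or $\infty$ if there is none. Let $J$ be the number of scales. Until the round ends, more than $\varepsilon\phi$ vertices of $W$ have $\sigma(v)<2\lambda$, by Lemma 1(b) and (c). Take the smallest scale $\ell$ for which at least $\varepsilon\phi/J$ vertices satisfy $\ell\le\sigma(v)<2\ell$. Fewer than $\varepsilon\phi$ vertices then have $\sigma(v)<\ell$.

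Let $\ell\le\sigma(x)<2\ell$, and let $L^*\ni x$ be a weak set of size $\sigma(x)$. At least $(1/2-2\varepsilon)\phi$ vertices $z\in W\setminus N[L^*]$ have $\sigma(z)\ge\ell$. Consider a probe $(x,j,\ell)$ with such a target.

The set $L^*$ is feasible by Lemma 2(b), so the probe returns some $L$. The union $L\cup L^*$ is also feasible. By Lemma 1(d), $L\cap L^*$ is a weak set containing $x$, and so $|L|\ge\ell$. If $R$ is split off instead, then $|R|\ge\sigma(z)\ge\ell$.

Each trial thus removes at least $\ell$ vertices with probability $\Omega(\phi/(\ell Jm))$. Count at most $\phi$ removed vertices per trial. The expected count per trial is then $\Omega(\phi/(Jm))$, and the total count is at most $2\phi$. So, from any such state, the expected number of remaining trials is $O(Jm)$.

Repeated use of Markov's inequality gives $\tilde O(m)$ trials w.h.p. Of these, w.h.p. $\tilde O(m/\ell)$ have scale $\ell$, for each $\ell$. Lemma 4 gives the time bound. ∎

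**Theorem 1.** Let $q,s\ge1$, and let an $n$-vertex graph undergo online edge deletions. A randomized algorithm maintains its blocks explicitly. W.h.p. it is correct after every deletion and runs in total time
$$(n^2+nq^2/s)\,n^{o(1)}.$$
The deletions may depend on the families of blocks reported so far.

*Proof.* Run Algorithm 1 on every piece, with fresh randomness for each round. When a round ends, start a new one on the remaining set $W$. Report the pieces whenever all of them are waiting in step 5.

The correct answers are determined by the graph. Up to the first error, an adaptive adversary therefore produces the same deletions as it would against an infallible algorithm. So we may take the deletion sequence to be fixed.

*Correctness of a round.* Couple the round with the ideal process by using the same variables $\xi$ and the same random bits for groups and services. The ideal process has $O(m^2)$ states. It is independent of the random indices of the voters and sentinels and of the monitors' own bits.

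By Lemmas 4 and 5 and Chernoff's bound, w.h.p. the following hold in all its reduced states:

- in calm states, the voters of each seed decide exposure correctly;
- the test in step 2 succeeds if the state is not calm;
- that test fails if $|D|<2\varepsilon\phi$.

As long as the two processes agree, the real alarms are exactly the ideal alarms of seeds. By Lemma 6, the ideal process serves only seeds, so the next service is the same in both. By induction they agree until the round ends or the sweep begins, and the sweep begins under the hypothesis of Lemma 7.

In step 5 no vertex is exposed. By Lemmas 1(c) and 2(b), there is no weak set. Since $|W|>q$, Lemma 1(a) shows that $W$ is $q$-connected.

*Correctness of the output.* By Property 1(b), every block lies in a piece. Distinct pieces share fewer than $q$ vertices, because this holds for the two parts of each split. A waiting piece lies in a block, and that block lies in a piece. These two pieces share more than $q$ vertices, so they coincide. Hence the reported pieces are exactly the blocks.

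*Time for a round.* W.h.p. there are $\tilde O(m/\ell)$ monitors of scale $\ell$, including the sentinels. By Lemma 6 there are at most $m/\ell$ services of that scale. Each monitor and each service costs $m\ell\,n^{o(1)}$. Groups, degrees, lists, alarms and splits cost $\tilde O(m^2)$. So does passing deletions to the round, if each edge lists the rounds that contain it. Including the sweep, the round costs $m^2n^{o(1)}$.

*Total time.* Give a vertex set $X$ the potential $\max(|X|-q+1,0)$. A split does not increase the total potential, since both parts lie in $W$ and $|N[L]|+|W\setminus L|\le|W|+q-1$.

The pieces split off during a round have potential at most $\phi/2$. The piece left at its end has potential at most $(1-\varepsilon)\phi$. The rounds therefore form $O(\log n)$ generations. Within a generation the values $\phi$ sum to at most $n$, and each exceeds $s$. Hence, within a generation,
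$$\sum m^2\le\sum(2\phi^2+2q^2)\le2n^2+2nq^2/s.\qquad∎$$

### 3.5 Optimal medoids for every number of clusters

**Theorem 2.** For arbitrary symmetric dissimilarities and any $1\le q\le n/2$, one can compute, w.h.p. in time $n^{2+o(1)}$, the distance $d^{(q)}$ and an ordering of $U$ whose first $k$ objects minimize (1) for every $k$.

*Proof.* Apply Theorem 1 with $s=q$ to the complete graph, deleting edges in decreasing order of dissimilarity. The splits form a binary tree. Label each split with the dissimilarity of the edge deleted most recently. The blocks of $G_r$ are the pieces present after all edges with dissimilarity above $r$ have been deleted.

Attach each object $x$ to the last split of a piece containing it. That split has label $r_x$, and the pieces above it give a valid choice of the blocks $B_x(r)$. For $x\ne y$, the distance $d^{(q)}_{x,y}$ is then the label of the lowest common ancestor of their two splits.

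It remains to solve $k$-medoids on an ultrametric. This is known [1], [28], and we include a short proof. Consider the dendrogram formed by the singletons and the classes of the relations $d^{(q)}\le r$. Give the root weight $0$. Give any other node $C$ the weight $|C|$ times the length of the range of $r\ge0$ for which it is a class. Then $E(M)$ is the total weight of the nodes disjoint from $M$. So we must maximize the weight $w(M)$ of the union of the paths from the root to $M$.

Decompose the dendrogram into chains by continuing each node into the child with the heaviest downward path. Let the chain weights be $w_1\ge\dots\ge w_n$. For every $\theta\ge0$,
$$\max_M\,\bigl(w(M)-\theta|M|\bigr)=\sum_i\max(w_i-\theta,0).$$
This follows by induction over subtrees. Let $h$ be the greatest weight of a downward path starting at a child of a given node. If $h\ge\theta$, some optimal set for the children's subtrees is nonempty, so the node adds its weight to both sides. If $h<\theta$, the best nonempty set is a single end of a heaviest path.

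Taking $\theta=w_k$ gives $w(M)\le w_1+\dots+w_k$ whenever $|M|=k$. The ends of the $k$ heaviest chains attain this bound. ∎

The numbers $w_2,w_3,\dots$ are the successive decreases of the optimum. They form the decision graph that [1] uses to estimate $k$.

### 3.6 Outliers and bridges

**Theorem 3.** Let $q\le n/2$ and $0\le\alpha<\beta$.

(a) If $|F|<q$ and $x,y\notin F$, then $d^{(q)}_{x,y}$ is at least the minimax distance between $x$ and $y$ computed in $U\setminus F$.

(b) Let $C$ have at least $2q$ objects and be $q$-connected in $G_\alpha$. Let $F$ be the set of objects outside $C$ with dissimilarity below $\beta$ to some member of $C$, and assume $|F|<q$. Then, for $x\in C$,
$$d^{(q)}_{x,y}\le\alpha\quad(y\in C),\qquad d^{(q)}_{x,y}\ge\beta\quad(y\notin C\cup F).$$

(c) Let disjoint sets $C_1,\dots,C_k$ each satisfy the hypotheses of (b), and let all dissimilarities between different sets be at least $\beta$. Let $\eta$ be the number of remaining objects and $\Delta$ the largest dissimilarity. If $|C_i|\beta>n\alpha+\eta\Delta$ for all $i$, then every minimizer of (1) induces the partition $C_1,\dots,C_k$ on their union.

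*Proof.* (a) A block containing $x$ and $y$ stays connected after $F$ is deleted.

(b) For $r<\beta$, Property 1(b) shows that every block of $G_r$ meeting $C$ lies in $C\cup F$. This gives the second inequality.

The set $C$ lies in a block of $G_\alpha$, so $r_x\le\alpha$. The block $B_x(\alpha)$ lies in $C\cup F$ and has at least $2q$ objects. It therefore shares more than $q$ objects with $C$. By Property 1(a), it is the block containing $C$. This holds for all $x\in C$, which gives the first inequality.

(c) The open balls of radius $\beta$ around the sets $C_i$ are disjoint, by (b) and the ultrametric inequality. One medoid in each $C_i$ costs at most $n\alpha+\eta\Delta$. A medoid set that misses the $i$th ball costs at least $|C_i|\beta$. So an optimum has one medoid in each ball, and that medoid is the unique nearest one for every member of $C_i$. ∎

In (b), the bridges leaving $C$ may have any length, and the rest of the dataset is arbitrary. Only the number of outside objects near $C$ matters.

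## 4 Optimality of the running time

The OMv conjecture states that an $n\times n$ Boolean matrix cannot be multiplied by $n$ vectors, presented online, in total time $O(n^{3-\delta})$ with error probability at most $1/3$, for any $\delta>0$. It implies the same statement for computing the Boolean products $u^{\mathsf T}Av$ for $n$ online pairs $(u,v)$ [27].

**Theorem 4.** Let $q=q(n)\le n/2$ and $s=s(n)$ be positive integers computable in time $O(n^2)$, and let $\delta>0$. Suppose a randomized algorithm processes edge deletions and $O(n)$ queries "does this vertex lie in a block?" on any $n$-vertex graph. Suppose its error probability is at most $1/3$ and its total time, including preprocessing, is $O(n^{-\delta}(n^2+nq^2/s))$. Then the OMv conjecture is false.

*Proof.* The algorithm may have to read $\Theta(n^2)$ deletions, so $nq^2/s=\Omega(n^{2+\delta})$. Its time is thus $O(n^{1-\delta}q^2/s)$, and $s=O(qn^{-\delta})$. Put $h=\lfloor q/4\rfloor$. For large $n$ we have $s\le h$.

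Let $A$ be an $h\times h$ Boolean matrix. The *base* of our graph consists of

- vertices $a_1,\dots,a_h$ and $b_1,\dots,b_h$;
- a set $X=\{x_1,\dots,x_{h+s-2}\}$;
- a set $Y$ with $|X|+|Y|=q-1$, so that $|Y|\ge2h$.

All base pairs are adjacent, except the pairs $a_ib_j$ with $A_{ij}=1$ and the pairs $a_ix_j$ with $i\le j\le i+s-2$.

The base has fewer than $3n/4$ vertices. Add $t=\lfloor n/(4s+4)\rfloor$ disjoint cliques of size $s+1$, each joined to the whole base and to no other clique. Leave any remaining vertices isolated.

Given a pair $(u,v)$, let $S$ consist of $X$, the $a_i$ with $u_i=1$, the $b_j$ with $v_j=1$, and enough vertices of $Y$ to make $|S|=q-1$. Take an unused clique $K$ and delete its edges to the base vertices outside $S$. By Property 1(b), a block meeting $K$ lies in $K\cup S$. This set has exactly $q+s$ vertices. So a vertex of $K$ lies in a block if and only if $K\cup S$ is $q$-connected.

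If $u^{\mathsf T}Av=1$, some $a_i\in S$ has at least $s$ non-neighbors in $K\cup S$. Its degree there is below $q$, so the set is not $q$-connected.

If $u^{\mathsf T}Av=0$, the only non-edges in $K\cup S$ have the form $a_ix_j$. Consider two disjoint nonempty subsets with no edge between them. One consists of $p$ vertices $a_i$, and the other lies in $X$. Since $p$ distinct intervals of $s-1$ integers have at most $s-p$ common points when they intersect, the two subsets have at most $s$ vertices in total. Deleting fewer than $q$ vertices leaves at least $s+1$. Hence $K\cup S$ is $q$-connected.

One run of the algorithm thus answers $t$ online pairs for an $h\times h$ matrix. Cut an $n\times n$ matrix into $O(n^2/q^2)$ such submatrices, and cut its $n$ pairs into $O(s)$ consecutive batches. For each submatrix and batch, take the majority answer of $O(\log n)$ simultaneous runs. The total time is
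$$\tilde O\!\left(\frac{n^2s}{q^2}\cdot\frac{n^{1-\delta}q^2}{s}\right)=\tilde O(n^{3-\delta}).\qquad∎$$

## 5 Structural cohesion

Moody and White [11] describe a fixed network by its maximal $\kappa$-connected sets for all $\kappa$. Edge deletions can also simulate this change of parameter.

**Corollary 1.** Given an $n$-vertex graph, one can list, w.h.p. in total time $n^{2+o(1)}$ and for all $\kappa\ge1$ at once, its maximal $\kappa$-connected sets with at least $2\kappa$ vertices.

*Proof.* For each power of two $Q\le n$, add $Q$ vertices adjacent to all other vertices. Apply Theorem 1 with $q=2Q$ and $s=Q$, and isolate the added vertices one at a time.

Suppose $j\ge1$ added vertices are not yet isolated, and put $\kappa=2Q-j$. Every block contains these $j$ vertices. A set $X$ of original vertices forms a $q$-connected set with them exactly when $X$ is $\kappa$-connected. The size condition reads $|X|\ge\kappa+Q$, which follows from $|X|\ge2\kappa$. This covers all $\kappa$ in $[Q,2Q)$.

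By the potential bound in the proof of Theorem 1, the blocks for each $\kappa$ have total size $O(n)$. We list those with $|X|\ge2\kappa$. ∎

## 6 Conclusion

The minimax distance can be protected against $q-1$ arbitrary objects, for any $q\le n/2$, while keeping the two advantages of GOPC. The medoid objective is still solved to global optimality, and the running time is still almost linear in the size of the dissimilarity matrix. The underlying algorithm maintains highly connected subgraphs under deletions. For $q\le n/2$, its dependence on $n$, $q$ and $s$ is optimal up to a factor $n^{o(1)}$ under the OMv conjecture.

These results are theoretical. The algorithm relies on almost-linear-time flow algorithms, and we have not implemented it. Two questions remain open: whether it can be made deterministic, and whether the term $n^2$ can be replaced by the number of edges in sparse graphs.
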